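# Limits to a taxonomy of learning dynamics: how often memory reverses convergence in 2 × 2 coordination games

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many times can a lengthening of memory change whether players learn an equilibrium? For Experience-Weighted Attraction (EWA), Pangallo, Sanders, Galla and Farmer found that the effect of memory on local stability in Matching Pennies changes sign at most once. We show that in 2 × 2 coordination games its effect on global convergence can reverse arbitrarily often. For best-responding players we determine exactly when convergence can fail. If $\varepsilon>0$ is the margin of risk dominance, failure occurs in $O(\varepsilon^{-1/2})$ separate windows of the memory parameter. This order is attained, and we compute the leading term, which depends on the arithmetic of the payoffs. Arbitrarily many reversals also occur in deterministic EWA with full weight on forgone payoffs and a large finite intensity of choice. Consequently, no finite formula built from arithmetic, exponentials, logarithms, inequalities and real quantifiers describes the parameters for which this dynamics converges from almost every initial condition.

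**Key Words:** Behavioural Game Theory, EWA Learning, Memory, Coordination, Rotation Number.

**JEL Class.:** C62, C73, D83.

## 1 Introduction

This paper asks how far a classification of learning outcomes in 2 × 2 games can be taken. Our starting point is the taxonomy of Experience-Weighted Attraction (EWA) learning by Pangallo, Sanders, Galla and Farmer (2022), henceforth PSGF. One of their main findings is that the effect of memory on the stability of the Matching Pennies equilibrium changes sign at an explicit boundary. They stop short of a closed-form description of the whole parameter space. It is natural to hope that finitely many further boundaries would complete the picture.

For the number of stable fixed points this hope is justified. For convergence it is not, and the obstruction already appears in coordination games.

An example shows what happens. Two players use weighted fictitious play, a special case of EWA, in the Battle of the Sexes

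$$\begin{pmatrix}1,4&0,0\\0,0&5,1\end{pmatrix}.\tag{1}$$

Let $\alpha\in(0,1)$ be their rate of memory loss. They reach a Nash equilibrium (NE) from every initial condition, except when $\alpha$ lies in one of three *windows*. To three decimals, these are

$$[0.218,\,0.274],\qquad[0.442,\,0.732],\qquad[0.8,\,1).$$

Inside them, players who start without any bias miscoordinate forever with probability one half. Each insists on her favourite action for three, two or one rounds respectively, and then both give way at once. As memory lengthens, the outcome therefore reverses five times.

Our main result counts these windows for best-responding players. If one equilibrium risk-dominates the other by a margin $\varepsilon$, there are at most a constant times $\varepsilon^{-1/2}$ windows. If one player's indifference probability is fixed at an irrational $p<1/2$ and the other's is $p+\varepsilon$, the number of windows as $\varepsilon\to0$ is asymptotic to

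$$\frac{6\log2}{\pi}\,\frac{1-2p}{\sqrt\varepsilon}.$$

Rational values of $p$ obey different laws, which we also determine.

The reversals do not depend on exact best responses. The deterministic logit dynamics of PSGF, with full weight on forgone payoffs and a sufficiently high intensity of choice, alternates in the same way between stable cycles and almost sure convergence. A fixed formula in exponentials and logarithms allows only a bounded number of alternations, so no such formula can classify convergence.

Sections 2 and 3 introduce the games and the learning rule, and Section 4 places the results in the literature. Section 5 prepares the analysis. Section 6 treats best-responding players, Section 7 treats a finite intensity of choice, and Section 8 concludes. The longer proofs are in the appendices.

## 2 Coordination games

We use the notation of PSGF. Row ($R$) and Column ($C$) each choose between actions $s_1$ and $s_2$, with payoffs

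$$\begin{pmatrix}a,e&b,g\\c,f&d,h\end{pmatrix}.$$

In a *coordination game* $a>c$, $d>b$, $e>g$ and $h>f$, so both diagonal profiles are strict NE. The players *miscoordinate* when they play an off-diagonal profile. We do not assume symmetry, so anticoordination games are covered by relabelling one player's actions.

## 3 Experience-Weighted Attraction learning

EWA is due to Camerer and Ho (1999). Its parameters are the memory loss $\alpha$, the intensity of choice $\beta>0$, the weight $\delta\in[0,1]$ on forgone payoffs and the discount $\kappa\in[0,1]$ on experience. Throughout, $0<\alpha<1$ and $\lambda=1-\alpha$.

In round $t=0,1,\dots$, player $\mu$ chooses $s_i$ with probability proportional to $\exp(\beta Q_i^\mu(t))$. Starting from $\mathcal N(0)>0$, experience and attractions are updated by

$$\mathcal N(t+1)=\lambda(1-\kappa)\mathcal N(t)+1,$$

$$\mathcal N(t+1)Q_i^\mu(t+1)=\lambda\mathcal N(t)Q_i^\mu(t)+[\delta+(1-\delta)I_i^\mu(t)]\,\Pi_i^\mu(t).\tag{2}$$

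Here $I_i^\mu(t)$ indicates that $\mu$ played $s_i$, and $\Pi_i^\mu(t)$ is the payoff of $s_i$ against the opponent's action.

When $\beta=\infty$ we call the players *best-responding*: they choose the action with the larger attraction and break ties by independent fair coins. Weighted fictitious play is the case $\beta=\infty$, $\delta=1$, $\kappa=0$.

Our standing assumption is

$$a>\delta c,\quad d>\delta b,\quad e>\delta g,\quad h>\delta f,\qquad \delta a>c,\quad\delta d>b,\quad\delta e>g,\quad\delta h>f.\tag{3}$$

For $\delta=1$ this says exactly that the game is a coordination game. Set

$$S_R=\delta(a+d)-b-c,\qquad S_C=\delta(e+h)-f-g,$$

$$p=\frac{\delta a-c}{S_R},\qquad q=\frac{\delta h-f}{S_C},\qquad\varepsilon=|p-q|.$$

Both $p$ and $q$ lie in $(0,1)$. For $\delta=1$ they are the mixed-NE probabilities that Column plays $s_2$ and that Row plays $s_1$, and

$$\varepsilon=\frac{|(a-c)(e-g)-(d-b)(h-f)|}{S_RS_C}$$

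is the *margin of risk dominance*.

Every pair $(p,q)$ occurs, for every $\delta>0$, in the game

$$\Gamma(p,q)=\begin{pmatrix}p,\ 1-q&0,0\\0,0&1-p,\ q\end{pmatrix}.$$

Game (1) has $p=1/6$ and $q=1/5$.

## 4 Overview

Best-responding players who coordinate once coordinate forever. Until then, each always sees the opposite of her own action, so she behaves like an autonomous oscillator. Permanent miscoordination requires the two oscillators to have the same frequency. Each frequency is a staircase function of memory that locks onto rational values, and the windows are the places where the two staircases share a step.

Persistent miscoordination has a long history. Fudenberg and Kreps (1993) and Young (1993) give examples for fictitious play, and Sela and Herreiner (1999) show that players with bounded recall can fail to coordinate. PSGF observe a cycle of period two and set it aside. They also report, citing Stahl (1988), that weighted fictitious play converges in non-cyclic 2 × 2 games. For coordination games and the version of that rule contained in EWA, Proposition 2 identifies the exceptions.

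The closest rigorous work on EWA is by Bielawski et al. (2024). Their one-dimensional map is the restriction of our Eq. (8) to its diagonal when $p=q$. At high intensity of choice they prove that a two-cycle attracts almost every orbit when $\lambda/(1+\lambda)<p<1/(1+\lambda)$, and they find Li–Yorke chaos for more asymmetric costs. They observe longer attracting cycles numerically. That diagonal contains neither pure NE, so the question of whether two different players reach one does not arise there.

A single oscillator is a *contracted rotation*. Its staircase is classical: see Ding and Hemmer (1987), Bugeaud (1993), Bugeaud and Conze (1999), and the account in Laurent and Nogueira (2018). The series (5), the substance of Proposition 1 and the Farey identities (B.1) belong to that literature. We rederive them because we need to allow arbitrary tie-breaking.

Our contributions are the two-player criterion, the count of its reversals, their persistence at finite $\beta$, and the resulting limit on closed-form classification. Andrade, Frongillo and Piliouras (2022) prove a limit of a different kind, the undecidability of reachability for replicator dynamics. They use games with many actions, whereas we need only two.

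## 5 Preliminary steps

### 5.1 Simplifications

Define

$$u_t=\frac{\mathcal N(t)\,[Q_1^R(t)-Q_2^R(t)]}{S_R},\qquad v_t=\frac{\mathcal N(t)\,[Q_2^C(t)-Q_1^C(t)]}{S_C}.$$

In a round of miscoordination, write $w_t=1$ if the profile is $(s_1,s_2)$ and $w_t=0$ if it is $(s_2,s_1)$. Then (2) gives

$$u_{t+1}=\lambda u_t+p-w_t,\qquad v_{t+1}=\lambda v_t+q-w_t.\tag{4}$$

We call $(u_t,w_t)_{t\ge0}$ a *$p$-orbit* if it satisfies the first equation with $w_t\in\{0,1\}$, where $w_t=1$ when $u_t>0$ and $w_t=0$ when $u_t<0$. Either value is allowed when $u_t=0$. The sequence $(w_t)$ is the *word* of the orbit.

### 5.2 The staircase

For $r\in[0,1]$ let

$$P_r^-(\lambda)=\alpha^2\sum_{k\ge2}\lambda^{k-2}(\lceil kr\rceil-1),\qquad P_r^+(\lambda)=\alpha^2\sum_{k\ge2}\lambda^{k-2}\lfloor kr\rfloor.\tag{5}$$

As a function of $r$, $P_r^+$ is strictly increasing and right-continuous, with left limit $P_r^-$. Moreover $P_0^+=0$ and $P_1^-=1$. Hence the *steps* $[P_r^-,P_r^+]$, for $0<r<1$, partition $(0,1)$. We write $\rho_\lambda(p)$ for the index $r$ of the step containing $p$, and call it the *rotation number*.

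A step with irrational index is a point. A step with index $m/n$, always written in lowest terms, has length

$$\omega_n(\lambda)=\frac{\alpha^2\lambda^{n-2}}{1-\lambda^n}.\tag{6}$$

The step of $1/2$ is $[\lambda/(1+\lambda),\,1/(1+\lambda)]$. Since $P^+_{1-r}=1-P_r^-$, we have $\rho_\lambda(1-p)=1-\rho_\lambda(p)$.

**Proposition 1.** *Let $r=\rho_\lambda(p)$.*

*(i) Every $p$-orbit satisfies $\left|\sum_{i<t}w_i-tr\right|\le|u_0|+3$ for all $t$.*

*(ii) There is a word, depending only on $r$, that is generated without ties by every $u_0$ in a non-empty open interval.*

*(iii) Suppose that $p$ is interior to its step, so that $r=m/n$. Then the word in (ii) is carried by a periodic $p$-orbit that avoids zero. Moreover, every $p$-orbit with $u_0=0$ satisfies*

$$|u_t|\ge\min(p-P_r^-,\,P_r^+-p)\qquad\text{for all }t\ge1,$$

*and its word depends only on $r$ and $w_0$. All these words have least period $n$.*

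The proof is in Appendix A.

### 5.3 Plan of the analysis

| Scenario | Section | $\beta$ | $\delta$ | Result |
|---|---|---|---|---|
| Baseline | 6 | $\infty$ | subject to (3) | Exact criterion and sharp count |
| Deterministic logit | 7.1, 7.2 | large, finite | 1 | Unboundedly many reversals |
| Stochastic logit | 7.3 | large, finite | subject to (3) | Exponentially long miscoordination |

The parameter $\kappa$ is arbitrary in every scenario.

## 6 Baseline scenario

In this section $\beta=\infty$ and (3) holds.

### 6.1 When do the players coordinate?

**Proposition 2.** *(i) Suppose that $\rho_\lambda(p)\ne\rho_\lambda(q)$. For all initial attractions, and however ties are broken, the players miscoordinate for at most*

$$\frac{|u_0|+|v_0|+6}{|\rho_\lambda(p)-\rho_\lambda(q)|}$$

*rounds and then play one pure NE forever.*

*(ii) If $\rho_\lambda(p)=\rho_\lambda(q)$, they miscoordinate in every round from a non-empty open set of initial attractions.*

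*(iii) If $p$ and $q$ are both interior to the step of $m/n$, players with zero initial attractions miscoordinate forever with probability $1/2$, in a cycle of period $n$.*

*Proof.* If $(s_1,s_1)$ is played in round $t$, then $u_t\ge0\ge v_t$. By (2) and (3),

$$u_{t+1}\ge\frac{a-\delta c}{S_R}>0,\qquad v_{t+1}\le\frac{\delta g-e}{S_C}<0.\tag{7}$$

So this profile is repeated forever. The same argument applies to $(s_2,s_2)$.

Before coordination, (4) shows that the players follow a $p$-orbit and a $q$-orbit with the same word. Applying Proposition 1(i) to both gives (i).

Conversely, a $p$-orbit and a $q$-orbit with the same word form a path of play on which the players always miscoordinate. Thus Proposition 1(ii) gives (ii). For (iii), round zero is miscoordinated with probability $1/2$. In that event the two words agree forever, by Proposition 1(iii). ∎

### 6.2 How often does the outcome reverse?

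For $p\ne q$, the *windows* are the connected components of

$$\{\alpha\in(0,1):\rho_{1-\alpha}(p)=\rho_{1-\alpha}(q)\}.$$

A window may be a single point. Let $W(p,q)$ be the number of windows.

**Proposition 3.** *There is an absolute constant $K$ such that $W(p,q)\le K\varepsilon^{-1/2}$ whenever $p\neq q$. The common rotation number is rational and constant on each window, and it differs between windows. One window extends to $\alpha=1$, and all lie in $[2\varepsilon/(1+\varepsilon),1)$.*

The proof is in Appendix B, which also works out game (1). It follows that guaranteed convergence switches on or off $2W-1$ times as memory lengthens. Our main result shows that the exponent $1/2$ cannot be improved.

**Proposition 4.** *Fix $p\in(0,1/2)$ and let $\varepsilon\downarrow0$.*

*(i) If $p$ is irrational, then*

$$W(p,p+\varepsilon)\sim\frac{6\log2}{\pi}\,(1-2p)\,\varepsilon^{-1/2}.$$

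*(ii) If $p=m_0/n_0$ in lowest terms and $n_0\ge2m_0+2$, then*

$$W(p,p+\varepsilon)\sim\left(\frac{\tau}{n_0}\sum_{k\ge1}\frac{\varphi(k)}{\sqrt{\mathrm e^{k\tau}-1}}\right)\varepsilon^{-1/2},\qquad\tau=\log\frac{n_0-2m_0+1}{n_0-2m_0-1},$$

*where $\varphi$ is Euler's totient function.*

*(iii) If $p=m_0/n_0$ with $n_0=2m_0+1$, then*

$$W(p,p+\varepsilon)\sim\frac1{3n_0}\left(\frac{m_0(m_0+1)}6\right)^{1/3}\varepsilon^{-1/3}\log\frac1\varepsilon.$$

The proof is in Appendix C. Intuitively, at memory loss $\alpha$ the cycles with period of order $1/\alpha$ occupy steps with length of order $\alpha^2$. These steps can hold both $p$ and $q$ until $\alpha$ falls to about $\sqrt\varepsilon$. Counting the available frequencies is then a problem about coprime pairs $(m,n)$ near the line $m=np$, which is where the arithmetic of $p$ enters.

## 7 Extensions

We call $\alpha$ *regular* if each of $p$ and $q$ is interior to its own step. Appendix D shows that the regular values form an open dense subset of $(0,1)$.

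### 7.1 Finite intensity of choice

PSGF mainly study *deterministic EWA*, in which experience is at its steady state and the payoff term in (2) is replaced by its expectation. For $\delta=1$ this is the map

$$F(u,v)=(\lambda u+p-Y,\ \lambda v+q-X),\qquad X=\sigma(\beta_Ru),\quad Y=\sigma(\beta_Cv),\tag{8}$$

where $\sigma(z)=1/(1+\mathrm e^{-z})$ and

$$\beta_\mu=\beta\,[1-\lambda(1-\kappa)]\,S_\mu\ \ge\ \alpha\beta S_\mu.$$

Here $X$ is the probability that Row plays $s_1$, and $Y$ is the probability that Column plays $s_2$. The change of variables from $(u,v)$ to $(X,Y)\in(0,1)^2$ is a diffeomorphism, so it preserves null sets.

**Proposition 5.** *Fix a coordination game, $\delta=1$ and a regular $\alpha$. For all sufficiently large $\beta$ and all $\kappa\in[0,1]$ the following hold.*

*(i) If $\rho_\lambda(p)=\rho_\lambda(q)=m/n$, then $F$ has an attracting cycle of least period $n\ge2$.*

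*(ii) If $\rho_\lambda(p)\ne\rho_\lambda(q)$, then almost every orbit of $F$ converges to one of two stable fixed points.*

The proof is in Appendix D. Part (i) is a perturbation argument. Part (ii) needs more, because mixed strategies could sustain cycles that best responses do not. We show that an orbit can avoid convergence only if *both* players keep mixing, and that this makes it unstable.

Suppose now that a game with $p\ne q$ has $j$ windows of positive length. Choose a regular value in each of them, and one in the gap immediately below each. This gives

$$\alpha_1<\alpha_2<\dots<\alpha_{2j}\tag{9}$$

with the following property for all sufficiently large $\beta$. Almost every orbit converges at the odd-numbered values, and an open set of orbits fails to converge at the even-numbered ones.

For $p<q<q'<1/2$, Appendix B shows that $j\ge W(p,q')$. So $j$ has the asymptotics of Proposition 4, and in particular it can be arbitrarily large.

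### 7.2 No closed-form taxonomy

Call a subset of $\mathbb R^k$ *closed-form* if it is defined by a finite formula built from real constants, arithmetic operations, $\exp$, $\log$, equalities, inequalities, logical connectives and quantifiers over real numbers. Quantifiers allow conditions on implicitly defined fixed points, so this notion is generous. Integer parts and infinite sums, as in (5), are not allowed.

We use two published results. First, the closed-form sets constitute an o-minimal structure (Wilkie, 1996). Second, if $E\subset\mathbb R^{k}\times\mathbb R^l$ is definable in an o-minimal expansion of the real field, then the number of connected components of the fibres $\{y:(x,y)\in E\}$ is bounded independently of $x$ (van den Dries, 1998, Chapter 3).

**Proposition 6.** *(i) For each $j$, the payoffs and parameters at which deterministic EWA has exactly $j$ linearly stable interior fixed points form a closed-form set. As $\alpha$ varies with everything else fixed, the number of times this count changes is bounded by an absolute constant.*

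*(ii) Fix $\delta=1$ and any $\kappa\in[0,1]$. Consider the set of $(p,q,\beta,\alpha)$, with $\beta$ finite, for which deterministic EWA in $\Gamma(p,q)$ converges to a fixed point from almost every initial condition. This set is not closed-form. It is not definable in any o-minimal expansion of the real field.*

*Proof.* Being a fixed point at which both eigenvalues of the Jacobian have modulus below one is a closed-form condition. Such points are isolated, so their number is uniformly bounded. Having exactly $j$ of them is again a closed-form condition. Applying the bound on fibres to each of the finitely many possible values of $j$ proves (i).

By (9), the set in (ii) has fibres in the $\alpha$ direction with arbitrarily many components. This violates the same bound. ∎

### 7.3 Stochastic learning

Finally we return to the original rule (2), with sampled actions and finite $\beta$.

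**Proposition 7.** *Assume (3), a regular $\alpha$ and zero initial attractions. There is $\eta>0$ such that the following hold as $\beta\to\infty$.*

*(i) If $\rho_\lambda(p)=\rho_\lambda(q)$, the probability of miscoordination in every round $t\le\mathrm e^{\eta\beta}$ tends to $1/2$.*

*(ii) Otherwise, with probability tending to one, a single pure NE is played in all rounds $t$ with $6/|\rho_\lambda(p)-\rho_\lambda(q)|\le t\le\mathrm e^{\eta\beta}$.*

*Proof.* The four profiles are equally likely in round zero. Along the best-response path following each of them, $|u_t|$ and $|v_t|$ are bounded away from zero for $t\ge1$. This follows from Proposition 1(iii) up to and including the first coordinated round, and from (7) and its analogue for $(s_2,s_2)$ afterwards.

Since $\mathcal N(t)\le\mathcal N(0)+1/\alpha$, the attraction differences on these paths have modulus at least some $2\eta>0$. The probability of leaving the path by round $\mathrm e^{\eta\beta}$ is therefore at most $2\mathrm e^{\eta\beta}\mathrm e^{-2\eta\beta}$, which tends to zero. Now apply Proposition 2. ∎

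## 8 Conclusion

The stable fixed points of deterministic EWA in 2 × 2 games admit a finite closed-form taxonomy, at least implicitly. Convergence from almost every initial condition does not. For best-responding players in coordination games, the largest possible number of reversals due to memory is of order $\varepsilon^{-1/2}$, and a Battle of the Sexes with one-digit payoffs already shows five.

The upper bound and the exact asymptotics concern $\beta=\infty$. At finite $\beta$ we have proved only the lower bound, and the required intensity of choice depends on the game. How many reversals are possible at a given finite $\beta$, with normalized payoffs, remains open.

## References

Andrade, G. P., Frongillo, R. and Piliouras, G. (2022). No-regret learning in games is Turing complete. arXiv:2202.11871.

Bielawski, J., Chotibut, T., Falniowski, F., Misiurewicz, M. and Piliouras, G. (2024). Memory loss can prevent chaos in games dynamics. *Chaos* 34, 013146. See also arXiv:2201.10992.

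Bugeaud, Y. (1993). Dynamique de certaines applications contractantes, linéaires par morceaux, sur [0,1[. *C. R. Acad. Sci. Paris, Série I* 317, 575–578.

Bugeaud, Y. and Conze, J.-P. (1999). Calcul de la dynamique de transformations linéaires contractantes mod 1 et arbre de Farey. *Acta Arithmetica* 88, 201–218.

Camerer, C. and Ho, T.-H. (1999). Experience-weighted attraction learning in normal form games. *Econometrica* 67, 827–874.

Ding, E. J. and Hemmer, P. C. (1987). Exact treatment of mode locking for a piecewise linear map. *Journal of Statistical Physics* 46, 99–110.

Fudenberg, D. and Kreps, D. M. (1993). Learning mixed equilibria. *Games and Economic Behavior* 5, 320–367.

Hirsch, M. W. (1988). Stability and convergence in strongly monotone dynamical systems. *Journal für die reine und angewandte Mathematik* 383, 1–53.

Laurent, M. and Nogueira, A. (2018). Rotation number of contracted rotations. *Journal of Modern Dynamics* 12, 175–191. See also arXiv:1704.05130.

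Pangallo, M., Sanders, J. B. T., Galla, T. and Farmer, J. D. (2022). Towards a taxonomy of learning dynamics in 2 × 2 games. *Games and Economic Behavior* 132, 1–21.

Sela, A. and Herreiner, D. (1999). Fictitious play in coordination games. *International Journal of Game Theory* 28, 189–197.

Stahl, D. O. (1988). On the instability of mixed-strategy Nash equilibria. *Journal of Economic Behavior and Organization* 9, 59–69.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society* 9, 1051–1094.

Young, H. P. (1993). The evolution of conventions. *Econometrica* 61, 57–84.

## A Proof of Proposition 1

*Reference orbits.* Let $(M_t)_{t\in\mathbb Z}$ be either $\lfloor tr+\theta\rfloor$ or $\lceil tr+\theta\rceil$, for some real $\theta$. Put

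$$\bar w_t=M_{t+1}-M_t,\qquad\bar u_t=\sum_{j\ge0}\lambda^j(p-\bar w_{t-1-j}).$$

Then $\bar u_{t+1}=\lambda\bar u_t+p-\bar w_t$, and summation by parts gives

$$\alpha\bar u_t=p-\alpha^2\sum_{k\ge2}\lambda^{k-2}\,(M_{t+1}-M_{t+1-k}-\bar w_t).\tag{A.1}$$

Since $\lfloor kr\rfloor\le M_{t+1}-M_{t+1-k}\le\lceil kr\rceil$, we obtain

$$\bar w_t=1\ \Rightarrow\ \alpha\bar u_t\ge p-P_r^-\ge0,\qquad\bar w_t=0\ \Rightarrow\ \alpha\bar u_t\le p-P_r^+\le0.\tag{A.2}$$

So $(\bar u_t,\bar w_t)$ is a $p$-orbit. If $r=m/n$, it is periodic and its word has least period $n$.

Two choices attain the bounds at $t=0$:

- the *first* reference orbit, $M_t=\lfloor(t-1)r\rfloor$, has $\bar w_0=1$ and $\alpha\bar u_0=p-P_r^-$;
- the *second*, $M_t=\lceil(t-1)r\rceil$, has $\bar w_0=0$ and $\alpha\bar u_0=p-P_r^+$.

By (6), every step has length at most $\alpha$. Hence $|\bar u_0|\le1$ in both cases.

*Claim (i).* Take any two $p$-orbits $(u_t,w_t)$ and $(u_t',w_t')$. Let $D_0$ be the least non-negative integer exceeding $u'_0-u_0$, and set

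$$D_t=D_0+\sum_{i<t}(w_i-w_i'),\qquad E_t=u_t-u_t'+D_t.$$

Then $E_0>0$ and $E_{t+1}=\lambda E_t+\alpha D_t$.

We show by induction that $D_t\ge0$ and $E_t>0$. If both hold at time $t$, the recursion gives $E_{t+1}>0$. If $D_t\ge1$, then $D_{t+1}\ge0$. If $D_t=0$, then $u_t>u_t'$, so $w_t\ge w_t'$ and again $D_{t+1}\ge0$.

Exchanging the two orbits, we conclude that $|\sum_{i<t}(w_i-w_i')|\le|u_0-u_0'|+1$. Now take the first reference orbit as $(u'_t,w'_t)$ and use $|M_t-M_0-tr|\le1$.

*Claim (ii).* If $r$ is rational, use the first reference orbit and consider the sequence $\bar u_t+\lambda^t\eta$. By (A.2), it is non-zero and has the signs prescribed by $\bar w$ for all small $\eta>0$ if $p<P_r^+$, and for all small $\eta<0$ if $p>P_r^-$. At least one of these cases holds.

If $r$ is irrational, the sequences $\lfloor(t+1)r\rfloor$ and $\lceil(t+1)r\rceil-1$ differ only at $t=-1$. They give the same word for $t\ge0$, while by (A.1) their values of $\bar u_0$ differ by $\alpha$. An orbit starting strictly between these two values stays strictly between the two reference orbits. It therefore follows their word without ties.

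*Claim (iii).* The first reference orbit avoids zero by (A.2). Given a $p$-orbit with $u_0=0$, take the first or second reference orbit according as $w_0=1$ or $0$. Consider $\bar u_t-\lambda^t\bar u_0$ for $t\ge1$.

If $\bar u_t$ has the sign of $\bar u_0$, then $|\bar u_t|\ge|\bar u_0|$ by (A.2), so the difference has that sign and modulus at least $\alpha|\bar u_0|$. Otherwise it has the sign of $\bar u_t$ and modulus at least $|\bar u_t|$. By induction, $u_t=\bar u_t-\lambda^t\bar u_0$ and $w_t=\bar w_t$ for all $t$, and the stated bound follows. ∎

## B Proof of Proposition 3

Inside a window the common step has positive length, so its index is a fraction $m/n$. Moreover $\varepsilon\le\omega_n\le\omega_2=\alpha/(2-\alpha)$, which gives $\alpha\ge2\varepsilon/(1+\varepsilon)$.

Assume $p<q$. If $p\le1/2\le q$, a common step must be that of $1/2$, and the only window is given by $\lambda/(1+\lambda)\le\min(p,1-q)$. By the symmetry $\rho_\lambda(1-p)=1-\rho_\lambda(p)$, it remains to treat $p<q<1/2$.

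**Lemma B.1.** *For a fraction $r\in(0,1/2)$, both $P_r^-(\lambda)$ and $P_r^+(\lambda)$ increase strictly from $0$ to $r$ as $\lambda$ goes from $0$ to $1$. Moreover, with $\ell=\lceil1/r\rceil$,*

$$r-P_r^+(\lambda)\ge\frac1\ell-P^+_{1/\ell}(\lambda).$$

*Proof.* Write $r=m/n$, and choose $m',n'$ with $mn'-m'n=1$ and $1\le n'<n$. Then $n-n'\ge2$, since $n'=n-1$ would force $m=n-1$ and $r\ge1/2$.

By (5), the difference $P^-_{m/n}-P^+_{m'/n'}$ is the sum of $\alpha^2\lambda^{k-2}$ over the integer pairs $(l,k)$ with $k>0$ and $m'/n'<l/k<m/n$. These pairs are $i(m',n')+j(m,n)$ with $i,j\ge1$. Put

$$\langle n\rangle=\sum_{j=0}^{n-1}\lambda^{j-(n-1)/2}.$$

Summing the two geometric series, and then adding (6), gives

$$P^-_{m/n}=P^+_{m'/n'}+\frac{\lambda^{(n+n'-2)/2}}{\langle n\rangle\langle n'\rangle},\qquad P^+_{m/n}=P^+_{m'/n'}+\frac{\lambda^{(n-n'-2)/2}}{\langle n\rangle\langle n'\rangle}.\tag{B.1}$$

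We have $\langle1\rangle=1$. For $n\ge2$, pairing opposite powers shows that $\langle n\rangle$ decreases strictly from $\infty$ to $n$. Both exponents in (B.1) are non-negative. So each added term increases strictly from $0$ to $1/(nn')=m/n-m'/n'$. The first claim follows by induction on $n$, starting from $P_0^+=0$.

Iterating $m/n\mapsto m'/n'$ produces a chain of fractions with decreasing denominators. It ends with $1/\ell,\,0/1$ for some $\ell$. A fraction strictly between consecutive members has a larger denominator than both. Hence no fraction in $[1/\ell,r]$ has denominator below $\ell$, and so $\ell=\lceil1/r\rceil$.

By (B.1), $r-P_r^+$ is a sum of positive terms, one for each link of the chain. The last of them is $1/\ell-P^+_{1/\ell}$. ∎

*One window per fraction.* Since $p<q<1/2$, a common step has index at most $1/2$, and by the lemma this index exceeds $q$. For each fraction $r\in(p,1/2]$, let $\lambda_r$ be the unique solution of $P_r^-(\lambda_r)=p$.

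The step of $r=m/n$ contains both $p$ and $q$ exactly when $\lambda\le\lambda_r$ and $P_r^+(\lambda)\ge q$. By the lemma, these values of $\lambda$ form a relatively closed interval, which is non-empty exactly when $\omega_n(\lambda_r)\ge\varepsilon$. This also holds for $r=1/2$, where the interval is always $(0,\lambda_r]$.

The intervals are disjoint, and we show next that only finitely many are non-empty. They therefore correspond exactly to the windows, and

$$W(p,q)=\#\{r=m/n\in(p,1/2]:\ \omega_n(\lambda_r)\ge\varepsilon\}.\tag{B.2}$$

A window has positive length whenever the inequality is strict. Hence at least $W(p,q')$ windows have positive length, for any $q'\in(q,1/2)$.

*Upper bound.* Take a fraction counted in (B.2) with $n\ge3$. Evaluate everything at $\lambda=\lambda_r$, and put

$$s=\log(1/\lambda),\qquad z=ns,\qquad\xi=m-np.$$

From (5), $p=P_r^-\ge r(1+\alpha)-\alpha$. Hence

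$$0<r-p\le\alpha\le s,\qquad0<\xi\le z.\tag{B.3}$$

Equation (6) can be written as

$$\omega_n=\frac{(\mathrm e^{z/n}-1)^2}{\mathrm e^z-1}.\tag{B.4}$$

Since $\mathrm e^{z/n}-1\le(z/n)\mathrm e^{z/3}$, there is an absolute constant $K_0$ such that

$$n\sqrt\varepsilon\le\frac{z\,\mathrm e^{z/3}}{\sqrt{\mathrm e^z-1}}\le K_0\,\mathrm e^{-z/7}\le K_0\,\mathrm e^{-\xi/7}.\tag{B.5}$$

For each $n$ and each integer $k\ge0$, exactly one $m$ has $k<\xi\le k+1$. Therefore

$$W\le1+K_0\,\varepsilon^{-1/2}\sum_{k\ge0}\mathrm e^{-k/7}.\qquad∎$$

*The windows of game (1).* Here $p=1/6$, $q=1/5$ and $\varepsilon=1/30$. For $n\ge7$,

$$\omega_n=\frac{\alpha\lambda^{(n-3)/2}}{\langle n\rangle}\le\frac{\alpha\lambda^2}7\le\frac4{189}<\varepsilon.$$

The candidates in $(1/5,1/2]$ are thus $1/2$, $2/5$, $1/3$ and $1/4$.

By (B.1), the endpoints of the step of $1/n$ are $\lambda^{n-1}$ and $\lambda^{n-2}$, each divided by $1+\lambda+\dots+\lambda^{n-1}$. The step contains both $p$ and $q$ when:

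- $\lambda\le1/5$, for $n=2$;
- $2-\sqrt3\le\lambda\le(1+\sqrt{21})/10$, for $n=3$;
- $6\lambda^3\le1+\lambda+\lambda^2+\lambda^3\le5\lambda^2$, for $n=4$.

These are the three windows listed in the introduction. A window for $2/5$ would require $P^+_{1/3}<q$, hence $\lambda<2-\sqrt3$. But then $\omega_5\le\lambda^3<\varepsilon$, so there is none.

## C Proof of Proposition 4

We count the fractions in (B.2). As in Appendix B, the quantities $\alpha$, $s$, $z$ and $\omega_n$ are evaluated at $\lambda_r$, so they are functions of $r=m/n$.

*Step 1: $\alpha\to0$ as $r\downarrow p$.* For $r$ slightly above $p$, the integer $\ell=\lceil1/r\rceil$ equals $\lceil1/p\rceil$. Lemma B.1 gives

$$r-p\ge r-P_r^+(\lambda_r)\ge\frac1\ell-P^+_{1/\ell}(\lambda_r).$$

The right side is a positive decreasing function of $\lambda_r\in(0,1)$. Hence $\lambda_r\to1$, and $s\sim\alpha$.

*Step 2: the limit of $z/\xi=s/(r-p)$.* Suppose first that $p$ is irrational. With $\psi(x)=x-\lceil x\rceil+1$, the equation $P_r^-=p$ reads

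$$\frac{r-p}\alpha=\alpha\sum_{k\ge2}\lambda^{k-2}\psi(kr)-r.$$

Take a continued-fraction convergent of $p$, with denominator $\nu$. Every $r$ close enough to $p$ is within $\nu^{-2}$ of it. Any $\nu$ consecutive multiples of $r$ are then, modulo one, within $1/\nu$ of $\nu$ equally spaced points. So the mean of $\psi$ over them is $1/2+O(1/\nu)$.

By summation by parts, the first term on the right is $1/2+O(1/\nu)+O(\nu\alpha)$. Letting $r\downarrow p$ and then $\nu\to\infty$, we find

$$\frac z\xi\to\gamma:=\frac2{1-2p}\qquad\text{in case (i).}$$

Now let $p=m_0/n_0$, and put $\zeta=s/[n_0(r-p)]$. The difference $P_r^--P_p^+$ is the sum of $\alpha^2\lambda^{k-2}$ over the integer pairs $(l,k)$ with $k>0$ and $p<l/k<r$. Group these pairs by $j=n_0l-m_0k\ge1$. For given $j$, the admissible $k$ are the members of one residue class modulo $n_0$ that exceed $j/[n_0(r-p)]$. Summing over $k$ and then over $j$ gives

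$$p-P_p^+=(1+O(\alpha))\,\frac{\alpha}{n_0(\mathrm e^\zeta-1)}.\tag{C.1}$$

On the other hand, the fractional parts of $kp$ are periodic with mean $(n_0-1)/(2n_0)$. So (5) gives

$$p-P_p^+=\alpha\,\frac{n_0-2m_0-1}{2n_0}+O(\alpha^2).$$

If $n_0\ge2m_0+2$, comparing the two expressions shows that $\zeta\to\tau$. Hence

$$\frac z\xi\to\gamma:=n_0\tau\qquad\text{in case (ii).}$$

*Step 3: reduction to lattice points in cases (i) and (ii).* Fix a large $Z$ and a small $\theta>0$. By (B.5), fractions with $\xi>Z$ contribute $O(1+\mathrm e^{-Z/7}\varepsilon^{-1/2})$ to (B.2). Those with $\xi\le Z$ and $n\sqrt\varepsilon\le\theta$ contribute at most $(Z+1)\theta\varepsilon^{-1/2}$.

For the remaining fractions, $r-p\le Z/n$ tends to zero uniformly as $\varepsilon\to0$. Let

$$H(z)=\frac z{\sqrt{\mathrm e^z-1}},\qquad H(0)=0.$$

By (B.4) and Step 2, $n\sqrt{\omega_n}=H(\gamma\xi)+o(1)$ uniformly. We must therefore count the coprime pairs $(m,n)$ with

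$$0<\xi\le Z,\qquad\theta<n\sqrt\varepsilon\le H(\gamma\xi)+o(1).\tag{C.2}$$

We let $\varepsilon\to0$, then $\theta\to0$, and finally $Z\to\infty$.

*Step 4: case (i).* We claim that for each fixed $Z'>0$, the number of coprime pairs in the parallelogram $\{0<n\le J,\ 0<\xi\le Z'\}$ is asymptotic to $6JZ'/\pi^2$ as $J\to\infty$.

For fixed $k$, equidistribution of $np$ modulo one shows that $(1+o(1))JZ'/k^2$ of the pairs have both entries divisible by $k$.

Pairs with greatest common divisor exactly $k$ correspond to coprime pairs in the parallelogram shrunk by the factor $k$. These lie on distinct rays from the origin. Consecutive ones span non-overlapping triangles with the origin, each of area at least $1/2$. So there are at most $2JZ'/k^2+1$ of them.

For any fixed $\eta>0$ and large $J$, there are none with $k\ge\eta J$. Indeed, the positive values of $m-np$ with $1\le n\le1/\eta$ are bounded away from zero. Thus at most $2JZ'/k_0+o(J)$ pairs have greatest common divisor above $k_0$. Inclusion–exclusion over the primes up to $k_0$, followed by $k_0\to\infty$, proves the claim.

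Approximating the region (C.2) by rectangles now gives

$$\sqrt\varepsilon\,W\to\frac6{\pi^2}\int_0^\infty H(\gamma\xi)\,d\xi.$$

The substitution $\mathrm e^z=\sec^2x$ shows that

$$\int_0^\infty H(z)\,dz=-4\int_0^{\pi/2}\log\cos x\,dx=2\pi\log2.$$

With $\gamma=2/(1-2p)$, this proves (i).

*Step 5: case (ii).* Here $\xi=k/n_0$ for an integer $k\ge1$, and $\gamma\xi=k\tau$. Choose $m_1,n_1$ with $n_0m_1-m_0n_1=1$. The pairs with a given $k$ are $k(m_1,n_1)+j(m_0,n_0)$ with $j\in\mathbb Z$. They are coprime exactly when $\gcd(j,k)=1$.

The corresponding values of $n$ therefore have density $\varphi(k)/(kn_0)$ in the integers. By (C.2),

$$\sqrt\varepsilon\,W\to\sum_{k\ge1}\frac{\varphi(k)}{kn_0}H(k\tau),$$

which is (ii).

*Step 6: case (iii).* For $p=m_0/(2m_0+1)$, the chain in Lemma B.1 consists of the fractions $i/(2i+1)$. Thus

$$P_p^+=\sum_{i=1}^{m_0}\frac1{\langle2i-1\rangle\langle2i+1\rangle}.$$

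For fixed $j$ we have $\langle j\rangle=j[1+(j^2-1)s^2/24+O(s^4)]$. It follows that

$$p-P_p^+\sim s^2\sum_{i=1}^{m_0}\frac{i^2}{3(4i^2-1)}=\frac{Gs^2}{n_0},\qquad G=\frac{m_0(m_0+1)}6.$$

Write again $k=n_0\xi$, so that $z=k\zeta$. By (C.1) and (B.4), as $r\downarrow p$,

$$\mathrm e^{-\zeta}\sim Gs,\qquad n=\frac{k\zeta}s,\qquad\omega_n\sim s^2\mathrm e^{-k\zeta}.\tag{C.3}$$

Fix a small $\eta>0$, and split the fractions counted in (B.2) into three groups.

If $r\ge p+\eta$, then $\alpha\ge\eta$ by (B.3). Since $\varepsilon\le\omega_n\le\lambda^{n-2}$, we get $n=O(\log(1/\varepsilon))$. There are $O(\log^2(1/\varepsilon))$ such fractions.

If $r<p+\eta$ and $k\ge2$, then (C.3) gives $\varepsilon\le2s^2(2Gs)^k$ with $2Gs\le1/2$. Hence $k=O(\log(1/\varepsilon))$ and $1/s=O(\varepsilon^{-1/4})$. It follows that $n=O(\varepsilon^{-1/4}\log^2(1/\varepsilon))$. There are $O(\varepsilon^{-1/4}\log^3(1/\varepsilon))$ such fractions.

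If $r<p+\eta$ and $k=1$, then $n$ runs through one residue class modulo $n_0$, and every pair is coprime. As $n\to\infty$, (C.3) gives $s\sim(\log n)/n$ and $\omega_n\sim G(\log n)^3/n^3$. The condition $\omega_n\ge\varepsilon$ therefore cuts off at

$$n\sim\tfrac13\,(G/\varepsilon)^{1/3}\log(1/\varepsilon).$$

This group dominates the other two, and dividing by $n_0$ gives (iii). ∎

## D Proof of Proposition 5

*Regular values are open and dense.* It suffices to prove this for the set of $\lambda$ at which $p$ is interior to its step. Openness follows from the continuity of $P_r^\pm$. For density, take any open interval of values of $\lambda$.

Suppose that $\rho_\lambda(p)$ equals a constant $r$ on this interval. The functions $P_r^\pm-p$ are analytic on $(-1,1)$. They do not vanish at $\lambda=0$, where $P_r^\pm$ are integers. Their zeros are therefore isolated, and $p$ is interior at all other points of the interval.

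Otherwise some fraction $r$ lies strictly between two values of $\rho_\lambda(p)$. Then $p>P_r^+$ at one point of the interval and $p<P_r^-$ at another. Somewhere in between, $p$ is the midpoint of the step of $r$.

*Claim (i).* Proposition 1(iii) provides a periodic $p$-orbit $\bar u_t$ and a periodic $q$-orbit $\bar v_t$ with the same word. Choose $\eta>0$ with $|\bar u_t|,|\bar v_t|\ge2\eta$ for all $t$.

Consider the closed square of half-side $\eta$ around each point $(\bar u_t,\bar v_t)$. As $\beta\to\infty$, the map $F$ converges in $C^1$ on this square, uniformly in $\kappa$, to the affine map (4). The latter contracts by the factor $\lambda$ and sends the centre to the next centre. For large $\beta$, $F$ therefore maps each square into the next as a contraction.

This gives an attracting fixed point of $F^n$. The signs along its orbit follow the common word, so its least period is $n$.

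*Claim (ii), Step 1: two traps.* Let $\chi=\frac12\min(p,1-p,q,1-q)$ and

$$T_+=\{u\ge\chi,\ v\le-\chi\},\qquad T_-=\{u\le-\chi,\ v\ge\chi\}.$$

As $\beta\to\infty$, $(X,Y)$ tends uniformly to $(1,0)$ on $T_+$ and to $(0,1)$ on $T_-$, and its derivatives tend uniformly to zero. For large $\beta$, $F$ thus maps each trap into itself as a contraction. Each trap contains one stable fixed point, which attracts the whole trap.

Let $\Omega$ be the Borel set of points whose orbits never enter either trap. We show that $\Omega$ is null.

By (8), each coordinate satisfies $|u_{t+1}|\le\lambda|u_t|+1$. So the square $\mathcal B=[-2/\alpha,2/\alpha]^2$ is forward invariant and absorbs every bounded set in finite time.

*Step 2: on $\Omega$ both players keep mixing.* We claim that there is an integer $M\ge2$ with the following property. For all $\beta\ge M$, all $\kappa$ and every orbit starting in $\Omega\cap\mathcal B$, each of $X_t$ and $Y_t$ belongs to $[1/M,1-1/M]$ for some $t<M$.

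Suppose not, and take a counterexample for every $M$. By symmetry between the players, assume that $Y$ is the offending variable infinitely often. A diagonal subsequence converges to a sequence $(u_t,v_t,X_t,Y_t)_{t\ge0}$ with the following properties:

- $u_{t+1}=\lambda u_t+p-Y_t$ and $v_{t+1}=\lambda v_t+q-X_t$;
- $X_t=1$ if $u_t>0$ and $X_t=0$ if $u_t<0$, and likewise for $Y_t$ and $v_t$;
- $Y_t\in\{0,1\}$ for all $t$;
- $(u_t,v_t)$ is never in the interior of a trap.

If $u_t>0$ and $Y_t=0$, then $X_t=1$ and $v_t\le0$. This gives $u_{t+1}>p$ and $v_{t+1}\le q-1$, a point interior to $T_+$. Similarly, $u_t<0$ and $Y_t=1$ would lead to the interior of $T_-$. Both are excluded, so $(u_t,Y_t)$ is a $p$-orbit.

As $\alpha$ is regular, Proposition 1(iii) shows that $u_t$ vanishes at most once. So $X_t=Y_t$ for all large $t$, and from then on $(v_t,Y_t)$ is a $q$-orbit. By Proposition 1(i), the frequency of ones in $(Y_t)$ equals both $\rho_\lambda(p)$ and $\rho_\lambda(q)$. This contradiction proves the claim.

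*Step 3: mixing is unstable.* We finish with an order argument of the kind used for monotone systems (Hirsch, 1988). In the coordinates $(u,-v)$, the Jacobian of $F$ is the positive matrix

$$\begin{pmatrix}\lambda&\beta_CY(1-Y)\\\beta_RX(1-X)&\lambda\end{pmatrix}.$$

Take a point of $\Omega\cap\mathcal B$. By Step 2, $X(1-X)\ge1/(2M)$ in one of the first $M$ rounds, and $Y(1-Y)\ge1/(2M)$ in one of the next $M$. Keeping only the corresponding term in the matrix product, we see that the upper-left entry of $DF^{2M}$ is at least

$$\frac{\lambda^{2M-2}\beta_R\beta_C}{4M^2}.$$

For large $\beta$ this exceeds $2$.

Suppose that $\Omega$ contains two distinct points with the same $v$. The map $F$ preserves the coordinatewise order in $(u,-v)$. In this order $T_+$ is closed upwards and $T_-$ is closed downwards. If the orbit of a point between the two entered a trap, so would the orbit of one endpoint. Hence the whole segment between them lies in $\Omega$.

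After some number $t_0$ of rounds, the image of this segment lies in $\mathcal B$. At every point of the segment and for every $j$, we then have

$$\frac{\partial u_{t_0+2Mj}}{\partial u_0}\ge\lambda^{t_0}2^j.$$

Integrating along the segment contradicts the boundedness of $\mathcal B$ for large $j$. So $\Omega$ meets each horizontal line in at most one point, and it is null by Fubini's theorem. ∎
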